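# Decision-Making with Many Alternatives: An Optimal Formulation and Its Phase Transitions from Robust to Bayesian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust and variance penalized formulations are known to be the least conservative among those with a given out-of-sample guarantee. These results concern a fixed decision problem, where the optimizer's curse is a lower order effect. We determine the optimal formulation when the curse is of leading order. A decision-maker chooses among $K$ alternatives, each observed $T$ times, and must bound the cost of the choice with failure probability at most $e^{-a}$, whatever the $K$ distributions are. We construct a formulation that meets this guarantee by being robust over the unknown *population* of alternatives. For every $K$ and every prior, its certificate is with high probability no larger, up to $1/T$, than that of any formulation with exponent $a+O(\log(aT))$, even one designed for that prior. It is therefore strongly optimal whenever $a\gg\log T$, and we show that this threshold is sharp. For conjugate priors and $\log K\sim\kappa a$ we compute the optimal certificate exactly to first order. It passes through five phases as $\kappa$ grows. In the first it equals the variance penalized cost, with no correction for multiplicity. In the last it equals the posterior quantile of a Bayesian who knows the prior.

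## 1 Data-Driven Decision Making with Many Alternatives

Let $\Sigma=\{1,\dots,d\}$ be a set of scenarios and $\mathcal P$ the simplex of distributions on $\Sigma$. Let $\mathcal X$ be a compact metric space of decisions and $\ell:\mathcal X\times\Sigma\to[0,1]$ a loss, continuous in the decision. Write $c(x,Q)=\mathbb E_Q\,\ell(x,\xi)$ and $c^\star(Q)=\min_x c(x,Q)$. There are $K$ alternatives with unknown distributions $P_1,\dots,P_K\in\mathcal P$, and we wish to solve
$$\min_{k\le K,\ x\in\mathcal X}\ c(x,P_k).$$
We observe $T$ samples from each $P_k$, and all $KT$ samples are independent. The empirical distribution, or *type*, of alternative $k$ is $\hat P_k$.

**Example 1.1 (Experimentation).** A platform tests $K$ designs on separate groups of $T$ users. It deploys one design and reports a bound on its cost.

**Example 1.2 (Product launch).** A retailer has $T$ demand observations for each of $K$ products. It chooses a product $k$ and an inventory level $x$, and budgets for the resulting newsvendor cost.

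The alternative that looks best owes part of its rank to luck. Smith and Winkler [25] named this effect the optimizer's curse and proposed a Bayesian remedy, which requires a prior. Robust optimization offers a remedy that requires none.

Bennouna and Van Parys [5], building on [27], identified the least conservative formulation for $K=1$. When the probability of disappointment is $e^{-a_T}$, it is sample variance penalization (SVP) if $a_T\ll T$, Kullback–Leibler (KL) distributionally robust optimization if $a_T\sim rT$, and worst-case optimization if $a_T\gg T$. They also asked whether certifying only the chosen decision permits a better formulation than certifying each decision separately, and found that it does not. Their decision problem stays fixed as $a_T\to\infty$, however, so the effect of selection vanishes at the scale they study. We let $K$ be arbitrary and ask for the best remedy.

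### 1.1 Prescription Problems

**Definition 1.3 (Prescriptors).** A prescriptor is a measurable, possibly randomized, map from the data to a triple $(\hat k,\hat x,\hat c)\in\{1,\dots,K\}\times\mathcal X\times[0,1]$. We call $\hat c$ its certificate.

No regularity or symmetry is imposed.

**Out-of-Sample Guarantee.** A prescriptor is *$a$-feasible* if
$$\Pr\big(c(\hat x,P_{\hat k})>\hat c\big)\le e^{-a}\qquad\text{for all }P_1,\dots,P_K\in\mathcal P .\tag{1}$$
This is a finite-sample requirement, and it involves no prior.

**Accuracy.** Smaller certificates are preferred. Comparing prescriptors at a fixed list $(P_1,\dots,P_K)$ would reward guessing the index of the best alternative. As in [25], we compare them on a *population*, meaning a probability measure $G$ on $\mathcal P$ from which the $P_k$ are drawn independently. The resulting law is $\Pr_G$. We ask for optimality on all populations at once. For $K=1$ and $G=\delta_P$ this is a comparison at every distribution, as in [5].

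**Optimal Prescription.** The guarantee in [5] ignores terms $o(a_T)$ in the exponent. We keep (1) exact and move this tolerance into the comparison.

**Definition 1.4 (Strong optimality).** A family of $a_T$-feasible prescriptors, one for each $(T,K)$, is *strongly optimal at speed* $(a_T)$ if the following holds. For every $\varepsilon>0$, all sequences $K_T$ and $G_T$, and every sequence of $(1+\varepsilon)a_T$-feasible prescriptors with certificates $\hat c'$,
$$\Pr\nolimits_{G_T}\big(\hat c>\hat c'+1/T\big)\to0 .$$

The two certificates are computed on the same data, and the competitor may be designed with knowledge of $G_T$.

### 1.2 Summary of Results

We construct a *population-robust* prescriptor, whose ambiguity set consists of measures on $\mathcal P$. It is feasible (Proposition 3.1) and dominates every other prescriptor, in a finite-sample sense that does not involve $K$ (Theorem 3.2). It is therefore strongly optimal whenever $a_T\gg\log T$, including at exponential and superexponential speeds. At any other speed $a_T\to\infty$, a strongly optimal formulation need not exist (Theorem 3.4).

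We then compute the optimal certificate when selection and confidence are of the same order (Theorem 4.1). Let $\log T\ll a_T\ll T$ and $\log K\sim\kappa a_T$. Let the population be Dirichlet with mean $P$ and concentration $\nu T$, so that true differences between alternatives are comparable to the sampling noise. The optimal certificate is
$$c^\star(P)+\big(v(\kappa,\nu)+o(1)\big)\sqrt{\frac{2a_T}{T}\operatorname{Var}_P\ell(x^\star,\xi)},$$
where $x^\star$ minimizes $c(\cdot,P)$. The constant in [5] is $v=1$, which is our limit as $\kappa\to0$. Put
$$\lambda=\frac{\nu}{1+\nu},\qquad\rho=\sqrt{\kappa/\lambda},\qquad\eta=\tfrac12\operatorname{arcosh}(1+\nu).$$
The constant $v$ changes form at the four values
$$\kappa_1=\frac{\nu}{4(1+\nu)},\quad\kappa_2=\frac{\nu}{2(2+\nu)},\quad\kappa_3=\frac{2\nu/(2+\nu)}{\big(1+\sqrt{\tanh(\eta)/\eta}\big)^2},\quad\kappa_4=\frac{\nu}{\big(1+\sqrt{\sinh(2\eta)/(2\eta)}\big)^2}.$$

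**Table 1.** The five phases of the optimal certificate.

| Range of $\kappa$ | Constant $v$ | What the certificate must guard against |
|---|---|---|
| $(0,\kappa_1]$ | $1-\rho$ (uncorrected SVP) | one bad alternative with lucky data |
| $[\kappa_1,\kappa_2]$ | $1/(4\rho)$ | a bad group too small to produce an outlier |
| $[\kappa_2,\kappa_3]$ | $\sqrt{1-\lambda/2}-(1-\lambda/2)\rho$ | a bad group hidden by sampling noise |
| $[\kappa_3,\kappa_4]$ | the root of equation (6) | a bad group hidden by rearranging the population |
| $[\kappa_4,\infty)$ | $\sqrt{1-\lambda}-(1-\lambda)\rho$ (Bayes) | the true population only |

For $\nu=1$ the thresholds are about $0.125$, $0.167$, $0.178$ and $0.217$.

Two consequences stand out. First, once $\kappa\ge\kappa_4$, a guarantee for all distributions costs nothing to first order compared with knowing the prior and trusting it. Second, the question raised in [5] now has the opposite answer. Every feasible formulation that scores each alternative by its own data is strictly suboptimal whenever $\kappa\ne\nu$. This covers SVP, KL and Wasserstein formulations with any radius.

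**Limitations.** We assume a finite scenario set and independent samples across alternatives. The loss in the exponent is of order $d\log T+\log a$, so the results identify the right formulation at high confidence and do not calibrate it at a level such as 95%. The closed form in Table 1 is for conjugate populations and subexponential speeds. We do not study algorithms.

## 2 Related Work

### 2.1 Optimal Decision-Making

The search for a least conservative formulation began with Van Parys, Mohajerin Esfahani and Kuhn [27]. It has been extended to dependent data [26], general speeds [5], confidence intervals under moderate deviation principles [11], heavy tails [28] and regret [24]. In these works the model and the decision set do not grow with the confidence exponent. Andrews and Chen [2] study decisions with certificates in general, and obtain optimal ones when a uniformly most accurate confidence bound exists. Gupta and Rusmevichientong [13] and Gupta and Kallus [12] show that shrinkage improves the cost of decisions with many imprecisely estimated parameters.

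### 2.2 Selection and Empirical Bayes

Valid bounds for the empirical winner have been constructed by conditioning [3, 14] and by adapting to the number of serious competitors [1, 29]. Some of these methods allow dependence between alternatives, which we do not. To our knowledge, none has been shown to dominate all valid procedures on every population, and the optimal constant for $\log K\asymp a$ was not known.

Several ingredients of our construction are known.

- Ignatiadis and Wager [15] optimize a posterior quantity over a confidence set of priors, which they call F-localization. See [21] for inference on Bayes-optimal selections.
- Coverage on average over a fixed list of parameters is studied in [4].
- The benefit of a randomized choice appears in Occam's hammer [6], and the use of the histogram of empirical errors appears in shell bounds [19].
- Convexity of the model is known to make two-point lower bounds tight for linear functionals [10, 22].
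- The first three phases reflect the detection boundary for sparse mixtures [9, 17].
- Hermite expansions have been used for lower bounds on Gaussian mixtures [18, 23].

Our contributions are the dominance theorem with a loss independent of $K$, the sharp existence threshold, and the exact phase diagram.

## 3 Optimal Data-Driven Prescription

There are $M\le(T+1)^{d-1}$ possible types. Let $p_Q(R)$ be the probability that $T$ samples from $Q$ have type $R$. With $I$ the relative entropy, the method of types [7, Section 11.1] gives
$$M^{-1}e^{-TI(R,Q)}\le p_Q(R)\le e^{-TI(R,Q)}.\tag{2}$$
For a finite nonnegative measure $\mu$ on $\mathcal P$ put $p_\mu(R)=\int p_Q(R)\,\mu(dQ)$. Let $N(R)=\#\{k:\hat P_k=R\}$ be the histogram of observed types.

### 3.1 The Superlogarithmic Regime ($a_T\gg\log T$)

Fix $a>0$ and set
$$w=\sqrt{a+\log(4M)},\qquad\alpha=\frac{e^{-a}}{2M^2}.$$
The ambiguity set is
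$$\mathcal U(N)=\Big\{\mu\ge0:\ \big|\sqrt{p_\mu(R)}-\sqrt{N(R)}\big|\le w\ \text{ for all types }R\Big\}.$$
The **population-robust prescriptor** solves
$$\begin{aligned}\hat c_{\rm PR}=\min\ \ &u\qquad\text{over }u\in[0,1],\ x\in\mathcal X\text{ and types }R\text{ with }N(R)\ge1\\ \text{s.t. }\ &\int_{\{Q:\ c(x,Q)>u\}}p_Q(R)\,\mu(dQ)\le\alpha N(R)\qquad\text{for all }\mu\in\mathcal U(N).\end{aligned}\tag{3}$$
It takes the optimal $x$ and draws $\hat k$ uniformly among the alternatives of the optimal type $R$. The integral is the expected number of alternatives that display type $R$ and yet cost more than $u$. Dividing it by $N(R)$ estimates the chance of drawing one of them.

The integral is lower semicontinuous in $(x,u)$ by Fatou's lemma, and it vanishes at $u=1$. The minimum is therefore attained. We fix a minimizer $(u(n),x(n),R(n))$ for each of the finitely many histograms $n$. The worst case over $\mu$ is a linear program over measures with at most $2M$ constraints, whatever $K$ is.

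We need one concentration bound. Let $\mu^0=\sum_k\delta_{P_k}$ when the distributions are fixed, and $\mu^0=KG$ under $\Pr_G$. In both cases $N(R)$ is a sum of independent Bernoulli variables with mean $m=p_{\mu^0}(R)$. Its Chernoff exponent at the value $n$ is at least $n\log(n/m)-n+m\ge(\sqrt n-\sqrt m)^2$. Hence
$$\Pr\Big(\max_R\big|\sqrt{N(R)}-\sqrt{p_{\mu^0}(R)}\big|>t\Big)\le2Me^{-t^2}\qquad(t>0).\tag{4}$$
In particular $\Pr(\mu^0\notin\mathcal U(N))\le e^{-a}/2$.

**Proposition 3.1 (Feasibility).** *The population-robust prescriptor is $a$-feasible for all $K$, $T$ and $a$.*

*Proof.* Fix $P_1,\dots,P_K$. For a histogram $n$, let $\psi_{k,R}(n)=1/n(R)$ if $\mu^0\in\mathcal U(n)$, $R(n)=R$ and $c(x(n),P_k)>u(n)$. Otherwise let $\psi_{k,R}(n)=0$. The constraint in (3) gives
$$\sum_kp_{P_k}(R)\,\psi_{k,R}(n)\le\alpha\qquad\text{for all }n,R .$$
Let $e_R$ be the unit vector at $R$. The histogram $N-e_{\hat P_k}$ is independent of $\hat P_k$. The probability that $\mu^0\in\mathcal U(N)$ and the prescriptor disappoints is thus
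$$\begin{aligned}\sum_{k,R}\mathbb E\big[\mathbf 1\{\hat P_k=R\}\,\psi_{k,R}(N)\big]&=\sum_{k,R}p_{P_k}(R)\,\mathbb E\,\psi_{k,R}(N-e_{\hat P_k}+e_R)\\&\le\sum_{R,R'}\mathbb E\Big[\mathbf 1\{N(R')\ge1\}\sum_kp_{P_k}(R)\,\psi_{k,R}(N-e_{R'}+e_R)\Big].\end{aligned}$$
This is at most $M^2\alpha=e^{-a}/2$. Adding $\Pr(\mu^0\notin\mathcal U(N))$ completes the proof. ∎

**Theorem 3.2 (Strong Optimality).** *For all $K$, $T$, $a$ and $a'$, every population $G$, and every $a'$-feasible prescriptor $(\hat k,\hat x,\hat c)$,*
$$\Pr\nolimits_G\Big(\hat c_{\rm PR}>\hat c+\frac1T\Big)\le\frac{e^{-a}}2+128\,M^2(2T+1)^{d/2}\,w^2\,e^{-(a'-a)/2}.$$
*In particular, the population-robust prescriptor is strongly optimal at every speed $a_T\gg\log T$.*

The set $\mathcal U(N)$ is crude, and a competitor may be able to refute some of its members. The proof dilutes such a member with the true population until no test can detect it. Because the constraint in (3) is linear in $\mu$, dilution costs only a logarithm in the exponent.

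*Proof.* Put $m=Kp_G$ and
$$\mathcal V=\Big\{\mu\ge0:\ \max_R\big|\sqrt{p_\mu(R)}-\sqrt{m(R)}\big|\le2w\Big\}.$$
This set is convex and contains $KG$. Let $A$ be the event that $\hat c_{\rm PR}>\hat c+1/T$ and $KG\in\mathcal U(N)$. It is determined by the data and the competitor's randomization. By (4) it suffices to bound $\beta=\Pr_G(A)$, which we may assume positive.

*Step 1: Finitely many bad sets.* For $x\in\mathcal X$ and $u\in[0,1]$ let
$$B(x,u)=\Big\{Q:\ \sum_i\lfloor T(\ell(x,i)-u)\rfloor\,Q(i)>0\Big\}.$$
There are at most $L=(2T+1)^d$ such sets, and
$$\{Q:c(x,Q)>u+1/T\}\subset B(x,u)\subset\{Q:c(x,Q)>u\}.$$

*Step 2: One adversary.* For each type $R$ and each such set $B$, choose $\mu_{R,B}\in\mathcal V$ attaining at least half of $\sup_{\mu\in\mathcal V}\int_Bp_Q(R)\,d\mu$. This supremum is finite. Let $\mu'$ be the average of these at most $ML$ measures. Define
$$t=\frac{\beta}{64Mw^2},\qquad\bar\mu=(1-t)KG+t\mu'\in\mathcal V,\qquad\bar G=\bar\mu/\bar\mu(\mathcal P).$$

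*Step 3: The adversary is not detected.* The map $\mu\mapsto\|\sqrt{p_\mu}-\sqrt m\|_2^2$ is convex. It vanishes at $KG$ and is at most $4Mw^2$ on $\mathcal V$, so it is at most $4tMw^2$ at $\bar\mu$. Rescaling $\sqrt{p_{\bar\mu}}$ to the norm $\sqrt K$ of $\sqrt m$ at most doubles its distance from $\sqrt m$. Thus
$$K\,\|\sqrt{p_{\bar G}}-\sqrt{p_G}\|_2^2\le16tMw^2=\beta/4 .$$
Squared Hellinger distance is subadditive over products. Given the types, the order of the samples and the competitor's randomization have the same law under both populations. Hence $|\sqrt{\Pr_{\bar G}(A)}-\sqrt\beta|\le\sqrt\beta/2$, and so $\Pr_{\bar G}(A)\ge\beta/4$.

*Step 4: The competitor disappoints.* On $A$, let $R=\hat P_{\hat k}$ and $B=B(\hat x,\hat c)$. The triple $(\hat c+1/T,\hat x,R)$ has value below $\hat c_{\rm PR}$, so it violates the constraint in (3). Since $\mathcal U(N)\subset\mathcal V$ on $A$, Steps 1 and 2 give
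$$\int_Bp_Q(R)\,\bar\mu(dQ)\ge\frac{t\,\alpha N(R)}{2ML}.$$
Also $p_{\bar\mu}(R)\le(\sqrt{N(R)}+3w)^2\le16w^2N(R)$, because $w\ge1$ and $N(R)\ge1$.

Under $\Pr_{\bar G}$, given the data and the randomization, $P_{\hat k}$ has law $p_Q(R)\bar\mu(dQ)/p_{\bar\mu}(R)$. On $A$ the conditional probability of disappointment is therefore at least $t\alpha/(32MLw^2)$. Averaging (1) over $\bar G^{\otimes K}$ yields
$$e^{-a'}\ge\frac\beta4\cdot\frac{t\alpha}{32MLw^2}=\frac{\beta^2e^{-a}}{2^{14}M^4Lw^4}.$$
This is the stated bound. It tends to zero when $a=a_T\gg\log T$ and $a'=(1+\varepsilon)a_T$. ∎

**Remark 3.3 (Few alternatives).** Suppose that $\log(KT)\ll a$. Every $\mu\in\mathcal U(N)$ satisfies
$$\mu(\mathcal P)\le(\sqrt K+w\sqrt M)^2\le4KMw^2.\tag{5}$$
By (2), $\hat c_{\rm PR}$ is then at most the KL robust value $\min_{k,x}\sup\{c(x,Q):I(\hat P_k,Q)\le r\}$ with $Tr=a+\log(8KM^3w^2)$.

Conversely, (4) with $t=w/2$ shows that, with probability tending to one, $\mathcal U(N)$ contains $\mu^0+\delta_Q$ for every $Q$. By (2), $\hat c_{\rm PR}$ is then at least the KL robust value with $Tr=a-\log K$. Both radii are $(1+o(1))a/T$, so (3) reduces to the KL formulation of [5, 27].

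### 3.2 The Logarithmic Regime ($a_T=O(\log T)$)

**Theorem 3.4 (Nonexistence).** *Let $d\ge3$, and let $\mathcal X$ be a single decision with nonconstant loss. If $a_T\to\infty$ and $\liminf a_T/\log T<\infty$, then no family of prescriptors is strongly optimal at speed $(a_T)$.*

*Proof.* Suppose that $\hat c$ is strongly optimal. Write $a=a_T$ and $\tau=\sqrt{2a/T}$. Choose $\theta\in(0,1]$ and a subsequence along which $K=\lfloor e^{\theta a}\rfloor\le T^{1/8}$. Choose $\varepsilon>0$ with $(1+3\varepsilon)^2<1+\theta$.

Fix an interior $P$, under which the loss has mean $c_0$ and variance $\sigma^2>0$. Since $d\ge3$, some $h\ne0$ is orthogonal to both $\ell$ and the all-ones vector. With $u(i)=P(i)(\ell(i)-c_0)/\sigma$, put
$$P^j=P+jT^{-1/4}h,\qquad\tilde P^j=P^j-(1+2\varepsilon)\tau u\qquad(j=1,\dots,K).$$
These distributions tend to $P$ uniformly in $j$. Their costs are $c_0$ and $c_0-(1+2\varepsilon)\tau\sigma$, respectively.

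Give each alternative an independent, unobserved, uniform label in $\{1,\dots,K\}$. Under $\Pr_0$, label $i$ has distribution $P^i$. Under $\Pr_j$, label $j$ has distribution $\tilde P^j$ instead. Each of these laws comes from a population. Let $O_j$ be the event that exactly one alternative has label $j$. Its probability is at least $1/e$.

A competitor who knows $j$ can use the first $\lceil T^{3/4}\rceil$ samples of each alternative to select the one closest to $P^j$. By Hoeffding's inequality, given $O_j$ it finds the alternative labelled $j$ with probability tending to one. From the remaining $n\sim T$ losses, with sample mean $\bar\ell$ and sample variance $V$, it certifies
$$\bar\ell+\sqrt{\frac{2V\log(2/\delta)}{n}}+\frac{7\log(2/\delta)}{3(n-1)},\qquad\delta=e^{-(1+\varepsilon)a},$$
truncated at one. This bound fails with probability at most $\delta$ [20, Theorem 4], so the competitor is $(1+\varepsilon)a$-feasible. Given $O_j$, its certificate is $c_0-(1+2\varepsilon-\sqrt{1+\varepsilon}+o(1))\tau\sigma$ in probability. Strong optimality, applied to the worst $j$ for each $T$, gives $\min_j\Pr_j(\hat c<c_0,\,O_j)\ge1/3$ for large $T$.

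On $O_j$, let $L_j$ be the likelihood ratio of $\tilde P^j$ to $P^j$ for the sample labelled $j$. Off $O_j$, let $L_j=0$. Under $\Pr_j(\cdot\mid O_j)$, $\log L_j$ has mean $(1+2\varepsilon)^2a(1+o(1))$ and variance $O(a)$. Moreover $\mathbb E_jL_i\le1$ for $i\ne j$, and $K\le e^a$. By the inequalities of Chebyshev and Markov, $\sum_iL_i\le Z:=e^{(1+3\varepsilon)^2a}$ with $\Pr_j$-probability tending to one, uniformly in $j$. Therefore
$$\frac K4\le\sum_j\Pr\nolimits_j\Big(\hat c<c_0,\ O_j,\ \sum_iL_i\le Z\Big)=\mathbb E_0\Big[\sum_jL_j\,;\ \hat c<c_0,\ \sum_iL_i\le Z\Big]\le Ze^{-a}.$$
The last step holds because every alternative costs $c_0$ under $\Pr_0$. This contradicts the choice of $\varepsilon$. ∎

## 4 Phase Transitions

Throughout this section $P$ is an interior distribution. We assume that $c(\cdot,P)$ has a unique minimizer $x^\star$ and that $\sigma^2=\operatorname{Var}_P\ell(x^\star,\xi)>0$. For fixed $\kappa,\nu>0$ we take
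$$\log T\ll a=a_T\ll T,\qquad\frac{\log K}a\to\kappa,\qquad G=\operatorname{Dirichlet}(\nu TP),\qquad\tau=\sqrt{2a/T}.$$

### 4.1 The Optimal Certificate

With $\lambda,\rho,\eta$ as in Section 1.2, let $b=(1+\nu)\tanh\eta$ and $\gamma=\tanh^2\eta$. Since $\sinh^2\eta=\nu/2$,
$$\gamma=\frac{\nu}{2+\nu}=\frac{\lambda}{2-\lambda}=\nu-b\tanh\eta,\qquad(1+\nu)(1-\lambda/2)=\cosh^2\eta .$$
Define
$$r_0=(1-\lambda)\rho,\qquad r_1=\sqrt{\frac{\kappa}{2\eta b}},\qquad r_2=r_1\cosh\eta,\qquad r_3=(1-\lambda/2)\rho .$$
We have $r_1^2/r_0^2=\sinh(2\eta)/(2\eta)$ and $r_2^2/r_3^2=\tanh(\eta)/\eta$. Hence $r_0<r_1<r_2<r_3<\rho$. Next let
$$s(y)=\tfrac12\big(\kappa-\lambda|y|^2\big)_+,\qquad J(z)=\max_{t\ge0}\Big\{bz^2\tanh t-\frac{\kappa t}{2\eta}\Big\}.$$
The maximizer is $t(z)=\operatorname{arcosh}\max(1,|z|/r_1)$. It vanishes for $|z|\le r_1$, and it is at most $\eta$ exactly when $|z|\le r_2$. Finally, let
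$$H(z)=\begin{cases}\kappa-\nu z^2+J(z),&|z|\le r_2,\\[2pt]\min_{y\in\mathbb R}\{(y-z)^2+s(y)\},&|z|\ge r_2.\end{cases}$$
We will see that $e^{aH(z)}$ is the largest number of alternatives of cost $c^\star(P)+z\tau\sigma$ that the data cannot rule out.

The second line equals $\kappa/2-\gamma z^2$ for $|z|\le r_3$ and $(\rho-|z|)_+^2$ for $|z|\ge r_3$. The two lines thus agree at $r_2$. On $[0,r_2]$ we have $H'(z)=-2z(\nu-b\tanh t(z))\le-2\gamma z$. So $H$ is continuous and nonincreasing in $|z|$, with $H(z)<H(0)=\kappa$ for $z\neq0$.

The function $\Phi(z)=(z+\rho)^2-H(z)$ is given by
$$\Phi(z)=\begin{cases}(z+r_0)^2/(1-\lambda),&-r_0\le z\le r_1,\\(z+r_0)^2/(1-\lambda)-J(z),&r_1\le z\le r_2,\\(z+r_3)^2/(1-\lambda/2),&r_2\le z\le r_3,\\4\rho z,&r_3\le z\le\rho,\\(z+\rho)^2,&z\ge\rho .\end{cases}$$
It increases strictly from $0$ to $\infty$ on $[-r_0,\infty)$. Let $v=v(\kappa,\nu)>-r_0$ be the root of
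$$\Phi(v)=1.\tag{6}$$
As a function of $\kappa$ we have $\Phi_\kappa(z)=\kappa\,\Phi_1(z/\sqrt\kappa)$. Hence $v/\sqrt\kappa$ is continuous and decreasing in $\kappa$. Solving $\Phi(z)=1$ for $\kappa$ at $z=\rho,r_3,r_2,r_1$ gives $\kappa_1,\dots,\kappa_4$, and with them Table 1.

Call a prescriptor *separable* if it minimizes a score $\tilde c(x,\hat P_k)$ over $(k,x)$ and certifies the minimum. The score may depend on $K$, $T$, $a$ and $G$. For any certificate write $\hat v=(\hat c-c^\star(P))/(\tau\sigma)$.

**Theorem 4.1 (Phase Diagram).** *The following statements hold in probability under $\Pr_G$.*

1. *The population-robust prescriptor has $\hat v\to v$.*
2. *Every sequence of $a_T$-feasible prescriptors has $\hat v\ge v-o(1)$.*
3. *Every sequence of separable $a_T$-feasible prescriptors has $\hat v\ge\sqrt{1+\kappa}-\rho-o(1)$. This constant exceeds $v$ unless $\kappa=\nu$.*
4. *Let the Bayesian certificate be the minimum over $(k,x)$ of the posterior $(1-e^{-a})$-quantile of $c(x,P_k)$ under $G$. It has $\hat v\to\sqrt{1-\lambda}-r_0$, which equals $v$ exactly when $\kappa\ge\kappa_4$.*

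### 4.2 Hidden Mass

We write $X\lesssim Y$ for $X\le e^{o(a)}Y$, and $X\approx Y$ if also $Y\lesssim X$. The $o(a)$ terms are deterministic and, unless more is stated, uniform over bounded sets of arguments. Powers of $a$ and $T$ are $\approx1$.

The core of Theorem 4.1 is an extremal problem for Gaussian mixtures, which we solve in Appendix A.

**Lemma 4.2 (Hidden mass).** *Fix $C\ge\rho$ and let $a\to\infty$. Call a signed measure $\Delta$ on $[-C,C]$, depending on $a$, invisible if*
$$\Big|\int e^{-a(y-z)^2}\Delta(dz)\Big|\lesssim e^{as(y)}\qquad\text{uniformly in }y\in\mathbb R .$$

*(a) Let $\mu,\mu^0$ be finite nonnegative measures on $[-C,C]$ such that $\int e^{a\nu z^2}d\mu^0\lesssim e^{a\kappa}$ and $\mu-\mu^0$ is invisible. Then $\int e^{-aH}d\mu\lesssim1$. The conclusion is uniform over any family for which the hypotheses are uniform.*

*(b) For each $z_0\in[-C,C]$ there is a function $\psi$ on $[-C,C]$ with $|\psi(z)|\lesssim e^{a(\kappa-\nu z^2)}$ such that $e^{aH(z_0)}\delta_{z_0}-\psi(z)\,dz$ is invisible.*

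### 4.3 Proof of Theorem 4.1

The histogram has exponentially small relative fluctuations, so a normal approximation of $p_Q$ is too coarse. We use an exact factorization instead.

**Step 1: Local coordinates.** Choose $\zeta:\Sigma\to\mathbb R^{d-1}$ with mean zero and identity covariance under $P$, and with first coordinate $\zeta_1=(\ell(x^\star,\cdot)-c^\star(P))/\sigma$. Let $\Lambda$ be its log moment generating function. Parametrize the interior of $\mathcal P$ by
$$Q_q=P\,e^{\tau\langle q,\zeta\rangle-\Lambda(\tau q)},\qquad q=(q_1,q_\perp)\in\mathbb R^{d-1}.$$
Identify a type $R$ with $y=\mathbb E_R\zeta/\tau$. In any fixed bounded set and for large $T$, the types are exactly the points of an affine lattice with basis vectors of length $O((aT)^{-1/2})$. Let $e_1$ be the first coordinate vector.

Writing $p_q$ for $p_{Q_q}$, we have $p_q(y)=p_0(y)e^{2a\langle q,y\rangle-T\Lambda(\tau q)}$. By Taylor expansion and (2), $T\Lambda(\tau q)=a|q|^2+o(a)$ and $p_0(y)\approx e^{-a|y|^2}$. Therefore
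$$p_q(y)=f(y)\,g(q)\,e^{-a|y-q|^2},\qquad f\approx1,\quad g\approx1.\tag{7}$$

Pinsker's inequality and (2) give $p_Q(y)\le\exp(-c_1a\,|y-\mathbb E_Q\zeta/\tau|^2)$ for all $Q$ and $y$, with a constant $c_1>0$. Also, $\nabla\Lambda$ is a diffeomorphism near $0$ whose derivative at $0$ is the identity. Hence for all $C_1$ and $L$ there is a $C_2$ such that, for large $T$,
$$p_Q(y)\le e^{-La}\quad\text{if}\quad\begin{cases}Q\in\{Q_q:|q|\le C_1\}\text{ and }|y|\ge C_2,\text{ or}\\Q\notin\{Q_q:|q|\le C_2\}\text{ and }|y|\le C_1.\end{cases}\tag{8}$$

For bounded $q$ we have $Q_q=P(1+\tau\langle q,\zeta\rangle)+O(\tau^2)$, and the minimizers of $c(\cdot,Q_q)$ tend to $x^\star$. It follows that
$$c(x^\star,Q_q)\ \text{ and }\ c^\star(Q_q)\ \text{ both equal }\ c^\star(P)+\tau\sigma(q_1+o(1)).\tag{9}$$

**Step 2: The histogram.** In these coordinates the Dirichlet density is proportional to $\prod_iQ_q(i)^{\nu TP(i)}$, and hence to $e^{-\nu T\Lambda(\tau q)}$. Convexity of $\Lambda$ controls its tails. So $\mu^0=KG$ has density $\approx e^{a(\kappa-\nu|q|^2)}$, and $\mu^0(|q|>C)\lesssim e^{a(\kappa-\nu C^2)}$ for each $C$. The identity
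$$\nu|q|^2+|y-q|^2=\lambda|y|^2+\frac{|q-(1-\lambda)y|^2}{1-\lambda}\tag{10}$$
then gives $m(y):=p_{\mu^0}(y)\approx e^{a(\kappa-\lambda|y|^2)}$.

Fix a small $\varepsilon>0$. By (4), (8) and a first moment bound, with probability tending to one we have $|\sqrt N-\sqrt m|\le w/2$ at every type, and every observed type has $|y|\le\rho+\varepsilon$. We work on this event, where the following facts hold.

- Every type with $|y|\le\rho-\varepsilon/2$ is observed.
- Every observed type has $N(y)\lesssim e^{a(\kappa-\lambda|y|^2+O(\varepsilon))}$.
- Every $\mu\ge0$ with $|p_\mu-m|\le\max(\sqrt m,1)$ at all types belongs to $\mathcal U(N)$, since then $|\sqrt{p_\mu}-\sqrt m|\le1$.
- Every $\mu\in\mathcal U(N)$ has $|p_\mu(y)-m(y)|\lesssim\max(\sqrt{m(y)},1)\approx e^{as(y)}$. By (5) it also has $\mu(\mathcal P)\lesssim e^{a\kappa}$.

**Step 3: Lower bound.** Fix $z_0\in(-r_0,v)$, so that $\Phi(z_0)<1$. We claim that for every observed $y$, some $\mu\in\mathcal U(N)$ satisfies
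$$\frac1{N(y)}\int_{q_1\ge z_0,\ |q|\le C+1}p_q(y)\,d\mu\ \gtrsim\ e^{-a(\Phi(z_0)+O(\varepsilon))},\tag{11}$$
where $C=\rho+|z_0|+1$.

If $z_0\le0$, take $\mu=\mu^0$. By (10) the left side has exponent
$$\frac{(z_0-(1-\lambda)y_1)_+^2}{1-\lambda}+O(\varepsilon)\le\frac{(z_0+r_0)^2}{1-\lambda}+O(\varepsilon)=\Phi(z_0)+O(\varepsilon).$$

If $z_0>0$, let $\Delta$ be the invisible measure of Lemma 4.2(b). Let $\upsilon$ be the uniform distribution on $\{|q_\perp|\le1/a\}$, omitted when $d=2$. Put
$$\mu=\mu^0+e^{-\varepsilon a}\,g^{-1}\cdot(\Delta\otimes\upsilon).$$
For large $T$, the part of the perturbation coming from $\psi$ is dominated by $\mu^0$, so $\mu\ge0$. For bounded $y$, (7) gives
$$|p_\mu(y)-m(y)|\lesssim e^{a(s(y_1)-|y_\perp|^2-\varepsilon)}\le e^{a(s(y)-\varepsilon)} .$$
For $|y|$ beyond a large constant, the difference is at most $1$ by (8), since the perturbation has total variation $\lesssim e^{a\kappa}$. Thus $\mu\in\mathcal U(N)$.

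The part of $\mu$ coming from $\delta_{z_0}$ contributes $\gtrsim e^{a(H(z_0)-|y-z_0e_1|^2-\varepsilon)}$ to the integral in (11). Since $\kappa=\lambda\rho^2$ and $z_0>0$,
$$|y-z_0e_1|^2+\kappa-\lambda|y|^2=(1-\lambda)|y|^2+\lambda\rho^2-2z_0y_1+z_0^2\le(z_0+\rho)^2+O(\varepsilon).$$
This proves (11).

For small $\varepsilon$ and large $T$, the left side of (11) exceeds $\alpha$. By (9), every $Q_q$ in that integral costs at least $c^\star(P)+\tau\sigma(z_0-o(1))$ under every decision. Hence $\hat v\ge z_0-o(1)$.

**Step 4: Upper bound.** Fix $z_0>v$, so that $\Phi(z_0)>1$. Take $C\ge\rho+|z_0|+1$ at least as large as the constant $C_2$ of (8) for $C_1=\rho+1$ and $L=\kappa+2$. For $\mu\in\mathcal U(N)$ define
$$D(y)=\int_{|q|\le C}e^{-a|y-q|^2}g(q)\,(\mu-\mu^0)(dq),\qquad y\in\mathbb R^{d-1}.$$
We claim that $|D(y)|\lesssim e^{as(y)}$, uniformly in $\mu$ and in $y\in\mathbb R^{d-1}$.

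- At types with $|y|\le\rho+1$, this follows from (7), (8) and Step 2.
- At types with $\rho\le|y|\le3C$, it follows from $|fD|\le p_\mu+m\lesssim1$.
- At all other points with $|y|\le2C$, it then follows by interpolation (Lemma B.1).
- For $|y|\ge2C$, we have $|D(y)|\lesssim e^{a(\kappa-C^2)}\le1$.

Let $\mu_1$ and $\mu_1^0$ be the images of $\mu$ and $\mu^0$ under $q\mapsto q_1$, after weighting by $\mathbf 1\{|q|\le C\}\,g(q)\,e^{-a|q_\perp|^2}$. The bound on $D$ along the first axis says that $\mu_1-\mu_1^0$ is invisible. Also $\int e^{a\nu z^2}d\mu_1^0\lesssim e^{a\kappa}$. Lemma 4.2(a) therefore gives $\int e^{-aH}d\mu_1\lesssim1$.

Let $y^*$ be a type nearest to $-(\rho-\varepsilon)e_1$. It is observed, and
$$\int_{q_1\ge z_0,\ |q|\le C}p_q(y^*)\,d\mu\ \lesssim\ \int_{z\ge z_0}e^{-a(z+\rho-\varepsilon)^2}d\mu_1\ \lesssim\ e^{-a(\Phi(z_0)-O(\varepsilon))}.$$
Distributions outside $\{Q_q:|q|\le C\}$ contribute $\lesssim e^{-2a}$ by (8). Since $\alpha\approx e^{-a}$, the sum is below $\alpha N(y^*)$ for small $\varepsilon$ and large $T$. By (9), every remaining $Q$ has $c(x^\star,Q)\le c^\star(P)+\tau\sigma(z_0+o(1))$. Thus $\hat v\le z_0+o(1)$. Letting $z_0\to v$ in Steps 3 and 4 proves statement 1.

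**Step 5: The remaining statements.** For statement 2, apply Theorem 3.2 and statement 1 to the population-robust prescriptor at speed $a_T/(1+\varepsilon)$. This gives
$$\hat v\ge\frac{v((1+\varepsilon)\kappa,\nu)}{\sqrt{1+\varepsilon}}-o(1).$$
Now let $\varepsilon\to0$.

For statement 3, suppose that $Kp_Q(R)\ge2e^{-a}$ and $a\ge1$. If all alternatives have distribution $Q$, then type $R$ is observed with probability at least $1-\exp(-2e^{-a})>e^{-a}$. Feasibility therefore forces $\inf_x\tilde c(x,R)\ge c^\star(Q)$. For an observed $y$, (7) allows $Q=Q_q$ with $q=y+(\sqrt{1+\kappa}-\varepsilon)e_1$. The bound follows from (9) and $y_1\ge-\rho-\varepsilon$. By (6), $v=\sqrt{1+H(v)}-\rho$. This is below $\sqrt{1+\kappa}-\rho$ unless $v=0$, that is, unless $\kappa=\nu$.

For statement 4, (10) shows that the posterior density given a bounded type $y$ is $\approx\exp(-a|q-(1-\lambda)y|^2/(1-\lambda))$. Its tails are negligible by Step 2. By (9), its smallest quantile over $x$ has $\hat v=(1-\lambda)y_1+\sqrt{1-\lambda}+o(1)$. The smallest observed $y_1$ tends to $-\rho$, which gives the limit.

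This limit is the root of $(z+r_0)^2/(1-\lambda)=1$. For $z>r_1$ we have $H(z)>\kappa-\nu z^2$: the difference is $J(z)>0$ up to $r_2$, and beyond $r_2$ it is at least $(\nu-\gamma)z^2-\kappa/2\ge J(r_2)$. Hence the limit equals $v$ exactly when $v\le r_1$, that is, when $\kappa\ge\kappa_4$. ∎

## 5 Discussion and Generalizations

Robust and Bayesian decision-making are usually presented as competing remedies for the optimizer's curse. Here they are the two ends of one optimal formulation. With few alternatives, the data cannot exclude a bad alternative that was lucky, and guarding against it is KL robustness. With many, the rejected alternatives reveal the population accurately enough that only its true bad members remain a threat.

The intermediate phases measure how far into its tail the population can be identified. Identification breaks down at $r_1$, beyond which $J(z)=2b\int_{r_1}^{z}\sqrt{u^2-r_1^2}\,du$. Up to scaling, this is the rate function of the largest eigenvalue of a Gaussian random matrix [8].

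The proof of Theorem 3.2 uses the competitor's guarantee only on average over populations. A decision-maker who is certain that the alternatives are drawn independently from some unknown prior therefore gains nothing, at this scale, over one who insists on (1).

Three questions remain open. The first is the optimal formulation when all alternatives are evaluated on common scenarios with unknown dependence. The second concerns decisions that combine a growing number of alternatives, where the constraint in (3) is no longer linear in $\mu$. The third is a closed form for the phase diagram at exponential speed, where Theorem 3.2 already identifies the optimal formulation.

## A Proof of Lemma 4.2: Hidden Mass

### A.1 Hermite Estimates

Let $h_n$ be the Hermite functions. They are orthonormal in $L^2(\mathbb R)$, and $h_n(u)$ is $e^{-u^2/2}$ times a polynomial of degree $n$. We use the bound $|h_n|\le1$ [16] and Mehler's formula: for $t>0$,
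$$\sum_{n\ge0}e^{-tn}h_n(u)h_n(u')=\frac1{\sqrt{\pi(1-e^{-2t})}}\exp\Big(-\frac{u^2+u'^2}{2\tanh t}+\frac{uu'}{\sinh t}\Big).$$
On the diagonal, with $2t$ in place of $t$, it reads
$$\sum_{n\ge0}e^{-2tn}h_n(u)^2=\frac{e^{-u^2\tanh t}}{\sqrt{\pi(1-e^{-4t})}}.\tag{12}$$

Put $b'=(1-\lambda/2)\tanh\eta$, so that $bb'=\sinh^2\eta$ and $b'\tanh\eta=\lambda/2$. Define
$$\varphi_n(z)=h_n(\sqrt{2ab}\,z),\qquad\chi_n(y)=h_n(\sqrt{2ab'}\,y).$$
Mehler's formula at $t=\eta$ gives, with $c_\eta=\sqrt{\pi(1-e^{-2\eta})}$,
$$S(y,z):=e^{a\lambda y^2/2}\,e^{-a(y-z)^2}\,e^{-a\nu z^2}=c_\eta\sum_{n\ge0}e^{-\eta n}\chi_n(y)\varphi_n(z).\tag{13}$$
For $a\ge1$ and $t\ge1/a$, (12) gives
$$|\varphi_n(z)|\le a^{1/4}e^{nt-abz^2\tanh t},\qquad|\chi_n(y)|\le a^{1/4}e^{nt-ab'y^2\tanh t}.\tag{14}$$

Let $n_0=\lfloor a\kappa/(2\eta)\rfloor$, so that $e^{\eta n_0}\approx e^{a\kappa/2}$. Split (13) as $S=S_\le+S_>$ according to whether $n\le n_0$.

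For $|z|\le r_2$, apply (14) with $t$ the point of $[1/a,\eta-1/a]$ nearest to $t(z)$. Summing a geometric series gives
$$\sum_{n\le n_0}|\varphi_n(z)|\lesssim e^{-aJ(z)},\qquad\sup_y|S_>(y,z)|\lesssim e^{-a\kappa/2-aJ(z)}.\tag{15}$$
For $r_2\le|z|\le C$, apply (14) with $t=t(z)\ge\eta$. The resulting bound on the $n$-th term of $S_\le$ is largest at $n=n_0$, so
$$\sup_y|S_\le(y,z)|\lesssim e^{-a\kappa/2-aJ(z)}.\tag{16}$$

We also need a nonnegative test function. Let
$$\Psi(z)=\sum_{j\le n_0/2}h_j(\sqrt{ab}\,z)^2 .$$
This is $e^{-abz^2}$ times a polynomial of degree at most $n_0$, and hence a linear combination of $\varphi_0,\dots,\varphi_{n_0}$. Its $L^2$ norm in the variable $\sqrt{2ab}\,z$ is $O(a)$, so all its coefficients are $O(a)$.

**Claim A.1.** *$\Psi(z)\gtrsim e^{-aJ(z)}$ on $[-C,C]$.*

*Proof.* Fix $\delta>0$ and let $t=t(z)+\delta$. Give the index $j\ge0$ a probability proportional to $e^{-2tj}h_j(\sqrt{ab}\,z)^2$. Differentiating the logarithm of (12) shows that $2j$ has mean $abz^2/\cosh^2t+O(1)$ and variance $O(a)$, uniformly in $z$. Since $\cosh t\ge\cosh t(z)\cosh\delta$,
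$$\frac{bz^2}{\cosh^2t}\le\frac{\kappa}{2\eta\cosh^2\delta}.$$
By Chebyshev's inequality, half of the probability lies within $O(\sqrt a)$ of the mean. For large $a$ these indices satisfy $2j\le n_0$. Removing the weights and using (12) gives
$$\frac1a\log\Psi(z)\ge-bz^2\Big(\tanh t-\frac t{\cosh^2t}\Big)-o(1).$$
As $\delta\to0$, the first term on the right tends uniformly to $-J(z)$. Indeed, either $t(z)=0$ or $bz^2/\cosh^2t(z)=\kappa/(2\eta)$. ∎

### A.2 Proof of Part (a)

Let $\bar\mu=e^{a\nu z^2}\mu$, $\bar\mu^0=e^{a\nu z^2}\mu^0$ and $\bar\Delta=\bar\mu-\bar\mu^0$. By hypothesis $\bar\mu^0$ has mass $\lesssim e^{a\kappa}$, and
$$\Big|\int S(y,z)\,\bar\Delta(dz)\Big|\lesssim\max\big(e^{a\kappa/2},\,e^{a\lambda y^2/2}\big)\qquad\text{uniformly in }y\in\mathbb R.\tag{17}$$
Let $n\le n_0$. Taking $t=1/a$ in (14) gives $\int|\chi_n|\,dy\lesssim1$. Taking $t=\eta+1/a$ gives $\int e^{a\lambda y^2/2}|\chi_n|\,dy\lesssim e^{\eta n}\le e^{a\kappa/2}$. Now integrate the function $y\mapsto\int S\,d\bar\Delta$ against $\chi_n$. By (13), (17) and orthogonality,
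$$\Big|\int\varphi_n\,d\bar\Delta\Big|\lesssim e^{\eta n+a\kappa/2}\qquad\text{uniformly in }n\le n_0.\tag{18}$$
Hence $|\int\varphi_n\,d\bar\mu|\lesssim e^{a\kappa}$ for these $n$, and so $\int\Psi\,d\bar\mu\lesssim e^{a\kappa}$. Since $\bar\mu\ge0$, Claim A.1 yields
$$\int e^{-aJ}\,d\bar\mu\lesssim e^{a\kappa}.\tag{19}$$
This proves $\int_{|z|\le r_2}e^{-aH}d\mu\lesssim1$.

For the range $|z|>r_2$, first let $|y|\le\rho$. The three quantities
$$\Big|\int S\,d\bar\Delta\Big|,\qquad\Big|\int S_\le\,d\bar\Delta\Big|,\qquad\int|S_>|\,d\bar\mu^0$$
are $\lesssim e^{a\kappa/2}$, by (17), (18) and $|S_>|\lesssim e^{-\eta n_0}$ respectively. Thus $|\int S_>\,d\bar\mu|\lesssim e^{a\kappa/2}$. Together with (15), (16) and (19), this gives
$$\int_{|z|>r_2}S\,d\bar\mu=\int S_>\,d\bar\mu-\int_{|z|\le r_2}S_>\,d\bar\mu+\int_{|z|>r_2}S_\le\,d\bar\mu\ \lesssim\ e^{a\kappa/2}.$$
Equivalently,
$$\int_{|z|>r_2}e^{-a((y-z)^2+s(y))}\,\mu(dz)\lesssim1.\tag{20}$$
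For $|y|\ge\rho$, (20) follows directly from invisibility, because (10) gives $\int e^{-a(y-z)^2}d\mu^0\lesssim e^{a(\kappa-\lambda y^2)}\le1$.

Finally, integrate (20) over $y\in[-C-1,C+1]$. The function $y\mapsto(y-z)^2+s(y)$ is Lipschitz on this interval, uniformly in $|z|\le C$. For $r_2<|z|\le C$ it attains its minimum $H(z)$ in $[-C,C]$. Hence $\int_{|z|>r_2}e^{-aH}d\mu\lesssim1$. ∎

### A.3 Proof of Part (b)

If $|z_0|\ge r_2$, take $\psi=0$. Invisibility then follows from the definition of $H(z_0)$.

If $|z_0|<r_2$, remove the low Hermite modes from the point mass. On $\mathbb R$ let
$$\bar\Delta=e^{a(\kappa+J(z_0))}\Big(\delta_{z_0}-\sqrt{2ab}\sum_{n\le n_0}\varphi_n(z_0)\varphi_n(z)\,dz\Big),\qquad\Delta=e^{-a\nu z^2}\bar\Delta .$$
The atom of $\Delta$ has mass $e^{aH(z_0)}$. By (15), the density of $\Delta$ is $\lesssim e^{a(\kappa-\nu z^2)}$ in absolute value, uniformly on $\mathbb R$. By (13), orthogonality and (15),
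$$e^{a\lambda y^2/2}\Big|\int e^{-a(y-z)^2}\Delta(dz)\Big|=e^{a(\kappa+J(z_0))}\,|S_>(y,z_0)|\lesssim e^{a\kappa/2},$$
uniformly in $y\in\mathbb R$. Restricting $\Delta$ to $[-C,C]$ removes total variation $\lesssim e^{a(\kappa-\nu C^2)}\le1$. The restriction is therefore invisible. ∎

## B Interpolation between Types

**Lemma B.1.** *Let $a\to\infty$ with $a\ll T$. Let $D(y)=\int e^{-a|y-q|^2}\Delta(dq)$, where $\Delta$ is supported on $\{|q|\le C\}\subset\mathbb R^{d-1}$ and has total variation $e^{O(a)}$. Consider an affine lattice with basis vectors of length $O((aT)^{-1/2})$. If $|D(y)|\lesssim e^{as(y)}$ at all lattice points with $|y|\le3C$, then the same bound holds at all points with $|y|\le2C$.*

*Proof.* Fix $y_0$ with $|y_0|\le2C$, and let
$$F(y)=e^{a|y-y_0|^2}D(y)=\int e^{2a\langle y-y_0,\,q-y_0\rangle}\,e^{-a|q-y_0|^2}\,\Delta(dq).$$
Write $y-y_0$ in the lattice basis, with coordinates $t_1,\dots,t_{d-1}$. Then $F$ is a mixture, of total variation $e^{O(a)}$, of products $\prod_ie^{\omega_it_i}$. Here $|\omega_i|\le\omega$, where $\omega$ is a constant multiple of $\sqrt{a/T}$ and so tends to zero.

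Let $k=\lceil a/\sqrt{\log(1/\omega)}\rceil$. Then $k=o(a)$ and $k\log(1/\omega)\gg a$. On each axis take the first $k$ nonnegative lattice coordinates as nodes, so that the $j$-th node lies in $[j-1,j)$. Evaluate the Lagrange interpolant at $0$.

The $j$-th interpolation weight is at most $\binom kj$ in absolute value, so the absolute weights sum to at most $2^k$. By the Lagrange remainder formula, the error for the function $e^{\omega_it}$ is at most $(\omega e^\omega)^k$. Tensor product interpolation therefore gives, for large $T$,
$$|D(y_0)|=|F(y_0)|\le2^{kd}\max_{\text{nodes}}|F|+e^{O(a)}(\omega e^{\omega})^k .$$
All nodes lie within $o(1)$ of $y_0$, so the first term is $\lesssim e^{as(y_0)}$. The second term tends to zero. ∎
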